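# Bounds with and without covariates: What if both are valid?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable bounds can be computed with or without adjustment for covariates. Comparing the resulting intervals presumes that the instrument is valid under each adjustment. We determine what this presumption implies when no causal graph is given. The sharp bounds can be narrower than the intersection of the compared intervals by an arbitrary factor, and the covariates can be forced to be instruments themselves. For discrete covariates, any family of adjustment sets, and almost every distribution of the instrument and covariates, we give an equivalent description of the model that depends only on the family and the numbers of levels. In particular, suppose that a $K$-level instrument is valid given every subset of $d$ covariates with $k$ levels each. Then the instrument and covariates are forced to form a joint instrument exactly when $(K-1)(k+1)^d\ge Kk^d-1$. For a binary instrument that is valid with and without arbitrary covariates, we express the sharp bound as a tilted covariate average.

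## 1 Introduction

When an exposure and an outcome are confounded, an instrumental variable (IV) usually identifies only an interval for the causal effect (Manski, 1990; Balke and Pearl, 1997). If covariates have been measured, the analyst must decide which of them to adjust for, and each decision gives its own interval.

Cai et al. (2007) proposed computing bounds within covariate strata and averaging them. Levis et al. (2025) proved that the averaged Balke–Pearl bounds are sharp when validity given one adjustment set is the only assumption. They also showed that enlarging a valid adjustment set to another valid set cannot widen the bounds, provided that the added covariates are conditionally independent of the instrument.

Jonzon et al. (2025) compared the marginal and averaged bounds in six causal graphs, five of which allow the instrument and covariate to be dependent. Neither bound is always the narrower one, and both can be wider than the *covariate-optimal* bounds derived from the full graph. They explained the loss from averaging by distinguishing pointwise from uniform sharpness.

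Their comparison is possible because, in all six graphs, the instrument is valid both with and without the covariate. This suggests a question. What are the sharp bounds if we assume only that all the adjustments being compared are valid, and how much of the graph's information do they recover?

Some related facts about conditional independence are known. If two variables are independent both marginally and given a binary third variable, then one of them is independent of the other two. This can fail when the third variable has more levels (Birch, 1963; Dawid, 1979). Geiger and Heckerman (1993) proved a multivariate version for strictly positive binary distributions and for regular Gaussian distributions: two variables that are independent given every subset of the others lie in independent blocks. These results do not cover general numbers of levels or general families of conditioning sets.

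In this article we treat all numbers of levels and all families. Our main results are Propositions 3 and 4. They show that, for almost every distribution of the instrument and covariates, the adjustment sets fall into groups given by an explicit minimization. Within a group, the covariates on which the sets disagree become instruments, conditional on the covariates they share, and nothing further is implied. The proof combines a symmetry argument with a theorem of Lovász (1977) that is known for its use in rigidity theory (Lovász and Yemini, 1982).

We then derive the sharp bound for the comparison with and without covariates, which may be continuous. This one formula recovers the covariate-optimal bounds in all six graphs of Jonzon et al., except possibly when the instrument and covariate are independent by coincidence.

## 2 Preliminaries and Notation

Let $X$ be a binary exposure and $Y$ a binary outcome. We assume the exclusion restriction and consistency, so that $Y=Y(X)$. Write $R=(Y(0),Y(1))$ for the response type, with values $r=(r_0,r_1)\in\{0,1\}^2$. The estimand is $\theta=\mathbb E[Y(1)-Y(0)]$. We discuss lower bounds, since upper bounds follow by relabelling $Y$.

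The instrument $Z$ has $K\ge2$ levels. The covariates are $S=(S_1,\dots,S_d)$, where $S_i$ has $k_i\ge2$ levels. For $A\subseteq[d]=\{1,\dots,d\}$, let $S_A$ be the corresponding subvector and put

$$N_A=\prod_{i\in A}k_i,\qquad N_\emptyset=1,\qquad N=N_{[d]}.$$

Let $P$ be the observed distribution of $(Z,S,X,Y)$ and $p$ its $(Z,S)$-margin. We assume that $p$ is strictly positive. "Almost every $p$" refers to Lebesgue measure on the simplex.

We say that $Z$ is *valid given* $A$ if $Z\perp\!\!\!\perp R\mid S_A$. This form of the IV assumption permits confounding between $Z$ and $X$. For a nonempty family $\mathcal A$ of subsets of $[d]$, we consider two models for the distribution of $(Z,S,X,R)$:

$$G_{\mathcal A}:\quad Z\perp\!\!\!\perp R\mid S_A\ \text{ for all }A\in\mathcal A,\qquad\qquad G_*:\quad (Z,S)\perp\!\!\!\perp R.$$

Under $G_*$, the instrument and covariates form one joint instrument. This model is contained in every $G_{\mathcal A}$.

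For $P$ compatible with $G_{\mathcal A}$, the *sharp lower bound* $L_{\mathcal A}(P)$ is the least value of $\theta$ among distributions in $G_{\mathcal A}$ with observed margin $P$. Define $L_*(P)$ in the same way. For binary $Z$, the family $\{\emptyset\}$ gives the marginal Balke–Pearl bound $L$, and the family $\{[d]\}$ gives the covariate-averaged bound $\bar L$ (Swanson et al., 2018; Levis et al., 2025). Richardson and Robins (2014) give $L_*$ in closed form.

## 3 Definitions

**Definition 1.** The **balancing space** of an adjustment set $A$ is

$$B_A=\{g(Z,S_A):\ \mathbb E[g(Z,S_A)\mid S_A]=0\}.$$

Put $B_{\mathcal A}=\sum_{A\in\mathcal A}B_A$, and let $B_*$ be the space of all mean-zero functions of $(Z,S)$.

These spaces depend only on $p$. We have $B_{\mathcal A}\subseteq B_*$ and $\dim B_*=KN-1$.

We call a nonempty subfamily $\mathcal C\subseteq\mathcal A$ a *group*, and write $\cap\mathcal C$ for the intersection of its members. Let $H(\mathcal C)$ be the span of all functions of $S_A$ with $A\in\mathcal C$. Its dimension is the number of parameters in the corresponding hierarchical log-linear model:

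$$h(\mathcal C)=\sum_{T:\ T\subseteq A\text{ for some }A\in\mathcal C}\ \prod_{i\in T}(k_i-1).$$

**Definition 2.** The **cost** of a group is $c(\mathcal C)=Kh(\mathcal C)-N_{\cap\mathcal C}$. Let

$$D(\mathcal A)=\min_{\Pi}\sum_{\mathcal C\in\Pi}c(\mathcal C),$$

where $\Pi$ ranges over the partitions of $\mathcal A$ into groups. A partition attaining the minimum is **optimal**.

**Definition 3.** A group $\mathcal C$ is **promoted** under a distribution if

$$(Z,S_A)\perp\!\!\!\perp R\mid S_{\cap\mathcal C}\qquad\text{for every }A\in\mathcal C.$$

**Definition 4.** The distribution $p$ is **generic** if $\dim B_{\mathcal A}=D(\mathcal A)$ for every family $\mathcal A$.

Proposition 3 will justify this name. Genericity is a rank condition on observed probabilities. It involves no faithfulness assumption about unmeasured variables.

## 4 General Results

We first express the model and its sharp bound through the balancing space. This step uses standard duality, as in Beresteanu et al. (2011) and Ji et al. (2023).

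**Proposition 1.** *A distribution belongs to $G_{\mathcal A}$ if and only if $\mathbb E[g(Z,S)1\{R=r\}]=0$ for all $g\in B_{\mathcal A}$ and all $r$. For compatible $P$, the sharp bound is attained and equals*

$$L_{\mathcal A}(P)=\max_{(g_r)\in B_{\mathcal A}^4}\ \mathbb E\Big[\min_{r:\ r_X=Y}\{r_1-r_0+g_r(Z,S)\}\Big].$$

*The same statements hold for $G_*$ with $B_*$.*

*Proof.* Validity given $A$ means that $u(Z,S_A)-\mathbb E[u\mid S_A]$ is orthogonal to $1\{R=r\}$ for all $u$ and $r$. These centred functions make up $B_A$, which proves the first claim.

A distribution with observed margin $P$ is specified by choosing, for each observed value $(z,s,x,y)$, a distribution of $R$ on $\{r:r_x=y\}$. Minimizing $\theta$ is therefore a feasible linear program on a product of simplices. Dualizing the orthogonality constraints gives the formula. The argument for $G_*$ is identical. ∎

The next result shows that every enlargement of the balancing space can improve the bound. Either family may be replaced by $*$.

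**Proposition 2.** *Fix $p$ and two families $\mathcal A,\mathcal A'$. The following are equivalent:*

1. *$B_{\mathcal A'}\subseteq B_{\mathcal A}$.*
2. *Every distribution in $G_{\mathcal A}$ with margin $p$ belongs to $G_{\mathcal A'}$.*
3. *$L_{\mathcal A}(P)\ge L_{\mathcal A'}(P)$ for every $P$ with margin $p$ that is compatible with both models.*

*If $B_{\mathcal A}\ne B_*$, there is a $P$ with margin $p$ for which $G_*$ identifies $\theta=1$, while the sharp interval under $G_{\mathcal A}$ is $[0,1]$.*

*Proof.* Statement 1 implies 2 by Proposition 1, and 2 implies 3 by definition.

For a function $f(z,s)\in[0,1]$, define $P_f$ by $(Z,S)\sim p$, $P_f(X=1\mid z,s)=f(z,s)$ and $Y=X$. Taking $R=(0,1)$ shows that $P_f$ is compatible with $G_*$ and with $\theta=1$.

Since $Y=X$ excludes the type $(1,0)$, every distribution with margin $P_f$ has $\theta\ge0$, with equality only if $R=(X,X)$. Balancing functions have mean zero, so Proposition 1 gives

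$$L_{\mathcal A}(P_f)=0\iff \mathbb E[fg]=0\ \text{ for all }g\in B_{\mathcal A}.$$

If 1 fails, choose $f$ orthogonal to $B_{\mathcal A}$ but not to $B_{\mathcal A'}$. It is nonconstant, and an affine rescaling makes its minimum 0 and its maximum 1. Then $L_{\mathcal A}(P_f)=0<L_{\mathcal A'}(P_f)$, so 3 fails.

For the last claim, use this construction with $B_*$ in place of $B_{\mathcal A'}$. By convexity, the sharp interval under $G_{\mathcal A}$ is $[0,1]$. We have $Y(1)=1$ where $f=1$ and $Y(0)=0$ where $f=0$. Under $G_*$ both statements hold in the whole population, so $\theta=1$. ∎

It remains to determine the balancing space.

**Proposition 3.**

*(a) For every strictly positive $p$ and every family, $\dim B_{\mathcal A}\le D(\mathcal A)$.*

*(b) Almost every $p$ is generic.*

*(c) Let $p$ be generic and let $\Pi$ be any optimal partition of $\mathcal A$. A distribution with margin $p$ belongs to $G_{\mathcal A}$ if and only if every group in $\Pi$ is promoted.*

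The proof is in the Supplementary Materials. It lets us decide when the joint-instrument assumption adds information, and when one more adjustment set does.

**Corollary 1.** *Let $p$ be generic, and let $P$ range over the distributions with margin $p$ that are compatible with the models being compared.*

*(a) $L_{\mathcal A}(P)=L_*(P)$ for all $P$ if and only if $D(\mathcal A)=KN-1$.*

*(b) For $T\notin\mathcal A$, we have $L_{\mathcal A\cup\{T\}}(P)=L_{\mathcal A}(P)$ for all $P$ if and only if some optimal partition of $\mathcal A$ has a group $\mathcal C$ and a member $A\in\mathcal C$ with $\cap\mathcal C\subseteq T\subseteq A$. These are also exactly the sets $T$ given which $Z$ is automatically valid.*

*Proof.* Part (a) follows from Proposition 2 and genericity. For the same reason, each property in (b) is equivalent to $D(\mathcal A\cup\{T\})=D(\mathcal A)$.

A partition of $\mathcal A\cup\{T\}$ arises from a partition of $\mathcal A$ in one of two ways. Making $T$ its own group adds the positive cost $(K-1)N_T$. Adding $T$ to a group $\mathcal C$ cannot decrease $h(\mathcal C)$ or increase $N_{\cap\mathcal C}$. It leaves both unchanged exactly when $\cap\mathcal C\subseteq T\subseteq A$ for some $A\in\mathcal C$. ∎

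Two common ways of comparing adjustments are to add the covariates in a fixed order and to try every subset. In both cases we can evaluate $D(\mathcal A)$.

**Proposition 4.**

*(a) For the nested family $\mathcal A=\{\emptyset,[1],[2],\dots,[d]\}$,*

$$D(\mathcal A)=KN-1-\sum_{j=1}^d N_{[j-1]}\max(k_j-K,0).$$

*(b) For the family of all subsets of $[d]$,*

$$D(\mathcal A)=\min_{J\subseteq[d]}\ \big(KN_{[d]\setminus J}-1\big)\prod_{i\in J}(k_i+1).$$

*If every $k_i$ equals $k$, this is $\min\{Kk^d-1,\ (K-1)(k+1)^d\}$.*

The proof is in the Supplementary Materials. Propositions 2–4 together give the following threshold.

**Corollary 2.** *Suppose that $Z$ is valid given every subset of $d$ covariates with $k$ levels each. If*

$$(K-1)(k+1)^d\ \ge\ Kk^d-1,\tag{1}$$

*then for almost every $p$ we must have $(Z,S)\perp\!\!\!\perp R$, and the sharp bound is $L_*$. If (1) fails, then for every strictly positive $p$ there is an observed distribution whose sharp interval is $[0,1]$, although $G_*$ would identify $\theta=1$.*

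For a binary instrument the threshold is approximately $d=k\log2$. Some exact values are:

| Levels per covariate $k$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Least $d\ge1$ satisfying (1) | 1 | 3 | 4 | 4 | 8 |

Distributions in which some covariates are independent of the instrument and the other covariates need not be generic. They arise naturally, for example under randomization, and the next result covers them.

**Corollary 3.** *Let $\mathcal A$ consist of all subsets of $[d]$. Suppose that $S=(S',S'')$ with $S''\perp\!\!\!\perp(Z,S')$, that the distribution of $(Z,S')$ is generic, and that the family of all subsets of $S'$ meets the condition of Corollary 1(a). Then $G_{\mathcal A}$ is equivalent to $(Z,S')\perp\!\!\!\perp(R,S'')$. Its sharp bound is the average over $S''$ of the sharp bounds with instrument $(Z,S')$.*

*Proof.* Within each stratum of $S''$, the pair $(Z,S')$ has the same generic distribution, and $Z$ is valid given every subset of $S'$. Hence $(Z,S')\perp\!\!\!\perp R\mid S''$. Under the assumed independence, this is equivalent to $(Z,S')\perp\!\!\!\perp(R,S'')$, which in turn implies validity given every subset. Finally, the conditional statement constrains each stratum of $S''$ separately, so the stratum minima are attained together. ∎

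### 4.1 Examples

Take a binary instrument and three ternary covariates. No single step from $A$ to $A\cup\{i\}$ forces $S_i$ to be an instrument, because $3>K$. Validity along a complete nested sequence gives $D=40$, against $\dim B_*=53$. Validity given all eight subsets gives $D=53$, so generically all three covariates become instruments. With only two ternary covariates, all four subsets give $D=16$, one short of $\dim B_*=17$.

Counting the constraints can give the wrong answer. With a binary instrument and covariates having 2, 2 and 9 levels, validity given all subsets imposes 90 constraints on each response type, while $\dim B_*=71$. Nevertheless, $J=\{3\}$ in Proposition 4(b) gives $D=70$. The joint-instrument assumption is therefore strictly stronger for every strictly positive $p$.

The sets need not be nested. Take a ternary instrument, two binary covariates and $\mathcal A=\{\{1\},\{2\}\}$. Both partitions cost 8, so the partition with one group is optimal. For generic $p$, each of $(Z,S_1)$ and $(Z,S_2)$ is then an instrument without any adjustment.

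## 5 Binary IV setting

### 5.1 Preliminaries and Notation

Let $Z$ be binary. The covariate $S$ may now take values in any Euclidean space. Put $e(s)=P(Z=1\mid S=s)$ and $\bar e=P(Z=1)$, and assume that $0<e(S)<1$. Let $G^b$ be the model in which both

$$Z\perp\!\!\!\perp R\qquad\text{and}\qquad Z\perp\!\!\!\perp R\mid S$$

hold, and let $L^b$ be its sharp lower bound. By definition, $L^b\ge\max(L,\bar L)$.

Let $Q(s)\subseteq\mathbb R^4$ be the set of distributions of $R$ that are compatible with $P(X,Y\mid Z=z,S=s)$ for both values of $z$. For $v\in\mathbb R^4$ put

$$\Lambda_s(v)=\min_{q\in Q(s)}v\cdot q.$$

This is the Balke–Pearl linear program with objective $v$. With $\tau_r=r_1-r_0$, the usual bound on $\theta_s=\mathbb E[Y(1)-Y(0)\mid S=s]$ is $L_s=\Lambda_s(\tau)$, and $\bar L=\mathbb E[L_S]$.

### 5.2 Results

**Proposition 5.** *For every observed distribution compatible with $G^b$,*

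$$L^b=\sup_{\lambda\in\mathbb R^4}\ \mathbb E\Big[\Lambda_S\big(\tau+\{e(S)-\bar e\}\lambda\big)\Big].\tag{2}$$

*In particular, $L^b\ge\max_z\mathbb E[L_S\mid Z=z]$. Hence $\bar L<L^b$ whenever $\operatorname{Cov}(Z,L_S)\ne0$.*

The proof is in the Supplementary Materials. Ordinary averaging corresponds to $\lambda=0$. If $Z\perp\!\!\!\perp S$, the tilt vanishes and $L^b=\bar L\ge L$, which recovers the inequality of Cai et al. (2007).

We now return to the six graphs of Jonzon et al. (2025), read as nonparametric structural equation models with independent errors. All observed variables are binary. Each graph contains $X\to Y$ and $X\leftarrow U_r\to Y$. All except (e) also contain $Z\leftarrow U_\ell\to S$. The variables $U_r$ and $U_\ell$ are unmeasured, and the remaining edges are as follows.

| Setting | Edges |
|---|---|
| (a) | $S\to Z,\ Z\to X$ |
| (b) | $Z\to S,\ Z\to X$ |
| (c) | $S\to Z,\ Z\to X,\ S\to X$ |
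| (d) | $Z\to S,\ Z\to X,\ S\to X$ |
| (e) | $U_r\to S,\ Z\to X,\ S\to X,\ S\to Y$ |
| (f) | $Z\to S,\ S\to X$ |

Write $L^{co}$ for the sharp bound under the given graph.

**Proposition 6.** *Let $P$ be compatible with the graph, with $p$ strictly positive. Then $L^b=L^{co}$ in setting (e). The same holds in the other five settings whenever $Z$ and $S$ are dependent.*

*Proof.* Setting (e) implies $Z\perp\!\!\!\perp(S,R)$, which is equivalent to $G^b$ when $Z\perp\!\!\!\perp S$. Conversely, any such distribution is generated by that graph: take $U_r=(S,R)$, draw $X$ from its conditional distribution given $(Z,S,R)$, and set $Y=R_X$.

For the other settings, put $q_r(s)=P(R=r\mid S=s)$. Conditional validity gives

$$\operatorname{Cov}(Z,1\{R=r\})=\operatorname{Cov}(Z,S)\{q_r(1)-q_r(0)\}.\tag{3}$$

Thus $G^b$ and $G_*$ coincide when $Z$ and $S$ are dependent. Each of the five graphs implies $G_*$.

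Conversely, take a distribution in $G_*$ with margin $P$. Set $U_\ell=(Z,S)$, $U_r=R$ and $Y=R_X$. In (c) and (d), draw $X$ from its conditional distribution given $(Z,S,R)$. In (a) and (b), $P(X,Y\mid z,s)$ does not depend on $s$, so we may use that conditional distribution at $S=0$. In (f), it does not depend on $z$, so we may use it at $Z=0$. Each construction respects the graph and preserves $P$ and $\theta$. ∎

### 5.3 Example

Fix an integer $m\ge3$ and $0<\eta<1/2$. Let $S$ be uniform on $\{1,\dots,2m\}$ and let $Y=X$. Put $P(X=1\mid z,s)=f_s$, where

$$(e(s),f_s)=\begin{cases}(1/2+\eta,\ 1-1/m),&s\le m,\\ (1/2-\eta,\ 1/m),&s>m.\end{cases}$$

Let $\alpha_s$ and $\beta_s$ be the probabilities of the types $(1,1)$ and $(0,0)$ in stratum $s$. The remaining mass is on $(0,1)$, so $\theta_s=1-\alpha_s-\beta_s$. The set $Q(s)$ is given by $0\le\alpha_s\le f_s$ and $0\le\beta_s\le1-f_s$. Hence $\bar L=0$. The same calculation without $S$ gives

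$$L=P(X=1\mid Z=1)-P(X=1\mid Z=0)=2\eta(1-2/m).$$

Under $G^b$, marginal validity adds the constraints

$$\sum_{s\le m}\alpha_s=\sum_{s>m}\alpha_s,\qquad\sum_{s\le m}\beta_s=\sum_{s>m}\beta_s.$$

Each of these four sums is then at most 1. Therefore $L^b=1-2/m$, attained at $\alpha_s=\beta_s=1/m$. All three upper bounds equal 1.

For $m=10$ and $\eta=0.05$, the averaged interval is $[0,1]$, the marginal interval is $[0.08,1]$, and the sharp interval is $[0.8,1]$. As $m$ grows, the ratio of the sharp width to the width of the intersection tends to zero.

Yet no single conditional bound can be improved, even with the data from all strata. To attain $\theta_1=0$, take $\beta_s=1/m$ for all $s$, and

$$\alpha_1=1-1/m,\qquad\alpha_2=\dots=\alpha_m=0,\qquad\alpha_s=(1-1/m)/m\ \text{ for }s>m.$$

The other strata are symmetric. This is a stronger failure of uniform sharpness than in the examples of Jonzon et al. (2025) where $S$ is an instrument. There $\theta_s=\theta$, so conditional bounds that use all the data do average to the sharp bound. Here those bounds are all zero, and no distribution attains them together.

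## 6 Conclusions

Assuming that an instrument is valid under several adjustments can justify much narrower bounds than any one adjustment gives. For discrete covariates and almost every distribution of $(Z,S)$, Proposition 3 states exactly what has been assumed.

The result also limits which comparisons are defensible. If $p$ is generic, (1) holds, and some covariate predicts the potential outcomes, then at least one adjustment set must be invalid.

Our results concern population distributions and exact independences. Equation (3) shows that, when $Z$ and $S$ are weakly associated, a small failure of marginal validity permits a large association between $S$ and $R$. Estimation and sensitivity analysis near that boundary need separate study. Propositions 1 and 2 apply to every strictly positive $p$, but beyond Corollary 3 we have not described the balancing space combinatorially for nongeneric $p$.

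## Supplementary Materials

### A. A lemma on generic hyperplanes

Let $(F_e)_{e\in E}$ be a finite family of nonzero subspaces of a finite-dimensional real vector space $V$. Consider linear functionals $p\in V^*$ that do not vanish identically on any $F_e$. For $I\subseteq E$, put

$$F_I=\sum_{e\in I}F_e,\qquad T_I(p)=\sum_{e\in I}(F_e\cap\ker p),\qquad\rho(I)=\max_p\dim T_I(p).$$

Call $p$ *regular* if $\dim T_I(p)=\rho(I)$ for all $I$.

The space $F_e\cap\ker p$ is spanned by the vectors $p(u)v-p(v)u$, with $u,v$ in a basis of $F_e$. Thus $T_I(p)$ is the row space of a matrix whose entries are linear in $p$. Considering minors shows that the regular functionals form an open set, whose complement lies in the zero set of a nonzero homogeneous polynomial.

Since $T_I(p)\subseteq F_I\cap\ker p$, every partition $E_1,\dots,E_n$ of $E$ satisfies

$$\rho(E)\le\sum_{j=1}^n(\dim F_{E_j}-1).\tag{4}$$

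A *symmetry* is a permutation $\sigma$ of $E$ such that some linear automorphism of $V$ maps each $F_e$ onto $F_{\sigma(e)}$. Symmetries preserve $\rho$.

**Lemma 1.** *Equality holds in (4) for a partition whose blocks are permuted by every symmetry.*

That some partition attains equality is due to Lovász (1977). Raz and Wigderson (2019) give a full proof, and their uniqueness result for minimal partitions also yields the invariance. We include a direct proof for completeness.

*Proof.* Fix a regular $p$. A *relation* is a tuple $(g_e)_{e\in E}$ with $g_e\in F_e\cap\ker p$ and $\sum_eg_e=0$. Call $I$ a *separator* if $\sum_{e\in I}g_e=0$ for every relation. This is equivalent to $T_I(p)\cap T_{E\setminus I}(p)=\{0\}$, and hence to

$$\rho(I)+\rho(E\setminus I)=\rho(E).$$

Symmetries therefore map separators to separators.

Separators are closed under complements. They are also closed under intersections, because setting a relation to zero outside a separator gives another relation. The minimal nonempty separators $E_1,\dots,E_n$ thus partition $E$ and are permuted by every symmetry. Moreover, $T_E(p)=\bigoplus_jT_{E_j}(p)$. It remains to prove that $T_I(p)=F_I\cap\ker p$ for each block $I$.

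Let $q\in V^*$ vanish on $T_I(p)$. For each $e\in I$ there is a number $a_e$ with $q=a_ep$ on $F_e$. We show that these numbers are all equal.

Take a relation $(g_e)$ supported on $I$ and any $w\in V^*$, and put $p_t=p+tw$. For small $t$, the functional $p_t$ is regular. The matrix defining $T_I(p_t)$ then has constant rank, so its kernel varies continuously. We can therefore choose $q_t$ vanishing on $T_I(p_t)$ with $q_t\to q$ as $t\to0$. On $F_e$ we have $q_t=a_e(t)p_t$, where $a_e(t)\to a_e$. Hence

$$0=q_t\Big(\sum_{e\in I}g_e\Big)=\sum_{e\in I}a_e(t)\,p_t(g_e)=t\sum_{e\in I}a_e(t)\,w(g_e).$$

Divide by $t$ and let $t\to0$. Since $w$ is arbitrary, $\sum_{e\in I}a_eg_e=0$.

Thus $(a_eg_e)$ is again a relation supported on $I$. By iteration, so is $(\phi(a_e)g_e)$ for every polynomial $\phi$. Choose $\phi$ equal to 1 at one value $a$ and 0 at the other values taken by the $a_e$. Then the $g_e$ with $a_e=a$ sum to zero.

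Because $I$ is a separator, this conclusion extends to all relations. So $\{e\in I:a_e=a\}$ is a separator, and by minimality it equals $I$. Hence $q=ap$ on $F_I$. Every functional vanishing on $T_I(p)$ therefore vanishes on $F_I\cap\ker p$, and the two spaces are equal. ∎

### B. Proof of Proposition 3

*Part (a).* For a group $\mathcal C$, define

$$W(\mathcal C)=\{g:\ g(z,\cdot)\in H(\mathcal C)\text{ for all }z,\ \ \mathbb E[g\mid S_{\cap\mathcal C}]=0\}.$$

The first condition defines a space of dimension $Kh(\mathcal C)$. This space contains all functions of $S_{\cap\mathcal C}$, and conditional expectation projects it onto them. Hence $\dim W(\mathcal C)=c(\mathcal C)$.

For $A\in\mathcal C$ we have $B_A\subseteq W(\mathcal C)$. Thus every partition $\Pi$ gives

$$B_{\mathcal A}\subseteq\sum_{\mathcal C\in\Pi}W(\mathcal C),\tag{5}$$

which proves (a).

*Part (b).* There are finitely many families, so fix one. Let $V$ be the space of functions of $(z,s)$, on which $p$ acts by expectation. Let $E$ be the set of *cells* $(A,a)$, where $A\in\mathcal A$ and $a$ is a value of $S_A$. Put

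$$F_{(A,a)}=\{u(z)1\{s_A=a\}:\ u\in\mathbb R^K\}.$$

Then $T_E(p)=B_{\mathcal A}$. A nonzero homogeneous polynomial vanishes only on a null subset of the simplex, so $\dim B_{\mathcal A}=\rho(E)$ for almost every $p$. By (a), it suffices to prove $\rho(E)\ge D(\mathcal A)$.

The permutation group $\Gamma=\prod_i\operatorname{Sym}(k_i)$ acts by relabelling the levels of each covariate. Its elements are symmetries, and it is transitive on the cells of each $A$. It permutes the blocks of the partition in Lemma 1. The union of an orbit of blocks is $\Gamma$-invariant, so it consists of all cells of the sets in some group $\mathcal C$. The groups obtained from the different orbits partition $\mathcal A$.

Fix an orbit and a block $I$ in it. Since the translates of $I$ cover the cells of $\mathcal C$, the block contains a cell of every $A\in\mathcal C$. Any element of $\Gamma$ that fixes a cell of $I$ maps $I$ to itself. There are two cases for a covariate $i$:

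- If $i\notin\cap\mathcal C$, some cell of $I$ does not involve $S_i$. Every relabelling of $S_i$ then preserves $I$.
- If $i\in\cap\mathcal C$, take any cell $(A,a)\in I$. Every relabelling of $S_i$ that fixes $a_i$ preserves $I$.

The stabilizer of $I$ therefore contains a subgroup of index $N_{\cap\mathcal C}$ in $\Gamma$. So the orbit has at most $N_{\cap\mathcal C}$ blocks.

The spaces $F_I$ in this orbit together span a space of dimension $Kh(\mathcal C)$. Consequently,

$$\sum_{I\text{ in the orbit}}(\dim F_I-1)\ \ge\ Kh(\mathcal C)-N_{\cap\mathcal C}=c(\mathcal C).$$

Summing over the orbits and using Lemma 1 gives $\rho(E)\ge D(\mathcal A)$.

*Part (c).* If $p$ is generic and $\Pi$ is optimal, comparison of dimensions makes (5) an equality. The space $W(\mathcal C)$ is spanned by the functions

$$u(Z,S_A)-\mathbb E[u(Z,S_A)\mid S_{\cap\mathcal C}],\qquad A\in\mathcal C.$$

These are orthogonal to every $1\{R=r\}$ exactly when $\mathcal C$ is promoted. Proposition 1 completes the proof. ∎

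### C. Proof of Proposition 4

*Part (a).* Write $n_j=N_{[j]}$, with $n_0=1$. A group whose smallest member is $[i]$ and whose largest member is $[j]$ costs $Kn_j-n_i$.

Suppose that two groups have index ranges $i,\dots,j$ and $i',\dots,j'$ with $i<i'<j$. Merging them lowers the total cost by $K\min(n_j,n_{j'})-n_{i'}>0$. Optimal partitions therefore consist of runs of consecutive sets.

The partition with one group costs $KN-1$. A cut between $[j-1]$ and $[j]$ adds $Kn_{j-1}-n_j=n_{j-1}(K-k_j)$, regardless of the other cuts. Making exactly the cuts with negative cost gives the formula.

*Part (b).* We use the notation of Section B, where $\rho(E)=D(\mathcal A)$ was proved. Encode a cell as a word $u\in\prod_i\{0,1,\dots,k_i\}$, with $u_i=0$ meaning that $S_i$ is not adjusted for.

Let $v_{i,1},\dots,v_{i,k_i}$ be the indicator functions of the levels of $S_i$, and let $v_{i,0}$ be the constant function $-1$. Then

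$$F_u=\mathbb R^K\otimes v_{1,u_1}\otimes\dots\otimes v_{d,u_d}.$$

Up to scale, the only linear relation among $v_{i,0},\dots,v_{i,k_i}$ is that their sum is zero. Every permutation of them thus extends to a linear automorphism of $\mathbb R^{k_i}$. Hence $\prod_i\operatorname{Sym}(k_i+1)$ acts by symmetries, and it is transitive on $E$.

Let $I$ be a block from Lemma 1, and let $J$ be the set of coordinates that are constant on $I$. For $i\notin J$, choose $u,u'\in I$ with $u_i\ne u_i'$. Permutations of the $i$th alphabet that fix $u_i$ preserve $I$, as do those that fix $u_i'$. Since $k_i+1\ge3$, these two subgroups generate $\operatorname{Sym}(k_i+1)$.

It follows that $I$ consists of all words with the given values on $J$. Thus $\dim F_I=KN_{[d]\setminus J}$, and the blocks are the $\prod_{i\in J}(k_i+1)$ translates of $I$. So $\rho(E)$ equals the term for this $J$ in the stated minimum. For any other $J$, partitioning the words by their values on $J$ and applying (4) shows that $\rho(E)$ is at most the corresponding term.

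If all $k_i=k$, the term with $|J|=j$ is $Kk^d(1+1/k)^j-(k+1)^j$. Its derivative with respect to real $j$ is

$$(1+1/k)^j\{Kk^d\log(1+1/k)-k^j\log(k+1)\}.$$

This changes sign at most once, from positive to negative. The minimum is therefore attained at $j=0$ or $j=d$. ∎

### D. Proof of Proposition 5

A distribution with margin $P$ and $Z\perp\!\!\!\perp R\mid S$ is specified by measurable nonnegative functions $\pi_z(x,r;s)$, the probabilities of $(X,R)=(x,r)$ given $(Z,S)=(z,s)$. For almost every $s$, they must satisfy

$$\sum_{r:\ r_x=y}\pi_z(x,r;s)=P(x,y\mid z,s),\qquad\sum_x\pi_0(x,r;s)=\sum_x\pi_1(x,r;s)=:q_r(s).$$

For fixed $s$, the attainable vectors $q(s)$ form $Q(s)$. We have

$$\theta=\mathbb E[\tau\cdot q(S)],\qquad b_r:=\operatorname{Cov}(Z,1\{R=r\})=\mathbb E[\{e(S)-\bar e\}q_r(S)].$$

Marginal validity is the condition $b=0$.

The admissible functions $\pi$ form a bounded, closed, convex subset of $L^2(P_S;\mathbb R^{16})$, which is weakly compact. The set $M\subseteq\mathbb R^5$ of attainable pairs $(\theta,b)$ is its image under a continuous linear map, so $M$ is compact and convex. The function $\theta+\lambda\cdot b$ is affine in each of $(\theta,b)$ and $\lambda$. The minimax theorem therefore gives

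$$L^b=\min_{(\theta,b)\in M}\ \sup_\lambda\,(\theta+\lambda\cdot b)=\sup_\lambda\ \min_{(\theta,b)\in M}(\theta+\lambda\cdot b).$$

For fixed $\lambda$, the last minimum can be taken separately in each stratum. Indeed, the stratum programs share one constraint matrix, so choosing the first optimal basic feasible solution from a fixed finite list gives a measurable minimizer. This proves (2).

Taking $\lambda=\tau/\bar e$ in (2) gives $\mathbb E[e(S)L_S]/\bar e=\mathbb E[L_S\mid Z=1]$. Taking $\lambda=-\tau/(1-\bar e)$ gives $\mathbb E[L_S\mid Z=0]$. The bound $\bar L$ is an average of these two values with positive weights, and they differ exactly when $\operatorname{Cov}(Z,L_S)\ne0$. ∎
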